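# On the Attainability of Long-term Optimal Utility under Short-term Fairness Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** An opportunistic scheduler which must meet temporal fairness constraints in a window of finite length cannot exceed the optimal utility under long-term constraints. In this work, we ask when some finite window attains that utility exactly, and how long such a *lossless* window must be. The channel is independent and identically distributed over time, the utilities have finite means, and the temporal demands are rational with common denominator $d$. It is shown that if a system with $n$ users has a lossless window, then the window of length $B_nd$ is lossless, where $B_n$ depends only on $n$. The length $d$ suffices for single-user scheduling, and $2d$ suffices for scheduling pairs of users over a constant channel. For pairs of users and a channel with two states, however, the existence of a lossless window is undecidable when $n$ is part of the input, even if all users have equal shares. Moreover, $B_n$ eventually exceeds every computable function of $n$.

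## I. Introduction

Opportunistic schedulers increase the utility of a cell by activating users when their channels are favorable. Temporal fairness limits this freedom by bounding the fraction of time-slots given to each user. Under long-term fairness, threshold based strategies are optimal for single-user [4] and multi-user [2] scheduling. When delay matters, the bounds must hold over a window of $s$ time-slots, and the designer has to choose $s$.

Shahsavari, Shirani and Erkip [1] studied the optimal utility $U_s^*$ as a function of $s$. They described the feasible window-lengths by an arithmetic condition, and showed that $U_s^*$ is superadditive, need not be monotonic, and converges to the long-term optimum $U^*$. Full-duplex systems are treated in [3]. Related work on online allocation gives conditions for an $O(1/s)$ loss relative to a fluid or hindsight benchmark [5], [6]. These results do not say when the loss vanishes. It can vanish: in Example 1 of [1], $U_s^*=U^*$ whenever $4$ divides $s$. The question is relevant when utilities take discrete values, as they do with a finite set of modulation and coding schemes [3, Remark 1].

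In this work, we study the windows for which $U_s^*=U^*$. Let $d$ be the common denominator of the demands, and let $N_{max}$ be the number of users that can be activated together. We prove the following for independent and identically distributed (i.i.d.) channels with finite means.

- If a system with at most $n$ users has a lossless window, then $B_nd$ is lossless. The constant $B_n$ does not depend on the channel or on the demands (Theorem 1).
- One may replace $B_n$ by $1$ if $N_{max}=1$, and by $2$ if $N_{max}=2$ and the channel is constant (Theorem 2).
- If $N_{max}=2$ and the channel has two states, no algorithm decides for all $n$ whether a lossless window exists, and the shortest one has no computable bound in terms of $n$ (Theorem 3).

Thus Theorem 1 cannot be made effective, and by Theorem 2 neither the number two of active users nor the number two of channel states in Theorem 3 can be lowered.

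The closest result we know to Theorem 3 is the undecidability of robot games, due to Niskanen, Potapov and Reichert [7]. We borrow their pattern in which one player simulates a counter machine, the other may challenge, and a wrong challenge lets the first player empty the counters. Testing for zero by such a branch goes back at least to [8]. Their construction uses long integer vectors and a prescribed starting point. Here a move activates just two users, and the channel has just two states. Furthermore, the demands scale with the window, so the scheduler could try to cheat by running many simulations on shared counters. The recursion in Section IV is also a monotone cellular automaton grown from one site. Proposition 3 is an analogue of the shape theorems for such automata [9], [10], whereas Theorem 1 also covers the boundary of the shape.

The rest of the paper is organized as follows. Section II gives the notation and Section III formulates the problem. Section IV proves the upper bounds. Section V proves the undecidability result. Section VI concludes the paper.

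## II. Notation

We write $[n]=\{1,\dots,n\}$. A set of users is identified with its incidence vector. The $i$th unit vector is $e_i$ and the all-ones vector is $\mathbf 1$. For a set $E$ of vectors, $\langle E\rangle$ and $\operatorname{cone}(E)$ are the sets of its nonnegative integer and real combinations, and $\operatorname{conv}(E)$ is its convex hull.

## III. Problem Formulation

We use the model of [1], but we do not require the utilities to have a density. There are $n$ users and a set $\mathsf V\subseteq\{0,1\}^n$ of *virtual users*, the subsets which can be activated together. A system with parameter $N_{max}$ allows all subsets of size at most $N_{max}$. The performance vectors $R_t=(R_{v,t})_{v\in\mathsf V}$ are i.i.d. copies of a vector $R$ with finite mean. The values of $R$ are called *channel states*.

The demands form a box $\mathcal W=\{w:\underline w\le w\le\overline w\}\subseteq[0,1]^n$ which meets $\operatorname{conv}(\mathsf V)$. The entries of $\underline w$ and $\overline w$ are rational, with least common denominator $d$.

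**Definition 1 ($s$-Scheduler).** An $s$-scheduler chooses $X_t\in\mathsf V$, $t\in[s]$, from $R_1,\dots,R_t$ and independent randomness, so that the share vector $A=\frac1s\sum_tX_t$ lies in $\mathcal W$ with probability one. Its utility is $\mathbb E\,\frac1s\sum_tR_{X_t,t}$. The window $s$ is *feasible* if an $s$-scheduler exists, and the optimal utility is $U^*_s$.

The long-term optimum is
$$U^*=\sup\{\mathbb E R_X:\ \mathbb EX\in\mathcal W\},$$
where $X$ is a random virtual user which may depend on $R$.

**Definition 2 (Lossless Window).** The window $s$ is lossless if some $s$-scheduler has utility $U^*$.

By concatenating schedulers, a sum of lossless window-lengths is lossless. Our lower bound uses the following simple channels.

**Definition 3 (Compatibility Channel).** Let $N_{max}=2$. Each state of a compatibility channel is a graph on the users. An edge of the current graph has utility $2$, any other nonempty virtual user has utility $1$, and the empty set has utility $0$.

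**Example 1.** Take four users with shares $1/2$, and two states with edge sets $\{12,13,34\}$ and $\{12,13,24\}$. The window $s=2$ is lossless. In the first slot the scheduler activates whichever of $34$ and $24$ is an edge, and the complementary pair is an edge in both states. No round robin is lossless, since user 4 has no partner common to both states.

The next proposition removes the probabilities from the problem.

**Proposition 1.** *For each setup there are a family $\mathsf G$ of nonempty subsets of $\mathsf V$ and a face $\mathcal W'$ of $\mathcal W$ with the following property. Consider $s$ rounds in which an adversary names $G\in\mathsf G$ and the scheduler activates a member of $G$. The window $s$ is lossless if and only if the scheduler can force $A\in\mathcal W'$.*

*Proof.* Let $\mathcal F$ be the smallest face of $\operatorname{conv}(\mathsf V)$ containing $\mathcal W\cap\operatorname{conv}(\mathsf V)$. A fair scheduler almost surely uses only members of $\mathcal F$.

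The function $\phi(w)=\sup\{\mathbb ER_X:\mathbb EX=w\}$ is finite and concave on $\mathcal F$, and the polyhedron $\mathcal W$ meets the relative interior of $\mathcal F$. Under these conditions, Fenchel duality [11, Theorem 31.1] gives $\lambda\in\mathbb R^n$ with
$$U^*=\mathbb E\mu(R)-\min_{w\in\mathcal W}\lambda\cdot w,\qquad \mu(R)=\max_{v\in\mathsf V\cap\mathcal F}(R_v+\lambda\cdot v).$$
Consequently, the loss of an $s$-scheduler relative to $U^*$ equals
$$\frac1s\sum_{t}\mathbb E\big[\mu(R_t)-R_{X_t,t}-\lambda\cdot X_t\big]+\mathbb E\Big[\lambda\cdot A-\min_{w\in\mathcal W}\lambda\cdot w\Big].$$
All the bracketed terms are nonnegative. Let $G(R)$ be the set of maximizers in $\mu(R)$, and let $\mathcal W'$ be the face of $\mathcal W$ which minimizes $\lambda\cdot w$. The loss is zero exactly when, almost surely, $A\in\mathcal W'$ and $X_t\in G(R_t)$ for all $t$.

Let $\mathsf G$ consist of the values that $G(R)$ takes with positive probability. A winning strategy for the scheduler is then lossless. If there is none, the adversary has a winning strategy, because the game is finite. The channel follows that strategy for $s$ rounds with positive probability, so every $s$-scheduler has positive loss. ∎

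**Remark 1.** If $R$ has a density, each $G\in\mathsf G$ is a singleton. A lossless window then exists only in the degenerate case where $s=1$ is lossless. The phenomena below come from ties.

## IV. Characteristics of Lossless Windows

### A. A Bound Depending Only on the Number of Users

We first study games with an exact target. Let $\mathsf G$ be a finite family of nonempty finite sets of integer vectors, called *moves*. Assume that all moves lie on an affine hyperplane which misses the origin, so that a sum of moves determines their number.

Let $M$ be the set of vectors $x$ such that the scheduler can force its moves to sum to $x$. Then $0\in M$, and for $x\ne0$,
$$x\in M\iff\text{every }G\in\mathsf G\text{ contains a move }v\text{ with }x-v\in M.\tag{1}$$
The set $M$ is closed under addition. For a compatibility channel with equality demands $w$ and $U^*=2$, take $\mathsf G$ to be the family of graphs. As in Proposition 1, the window $s$ is lossless if and only if $sw\in M$.

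A *$G$-chain* for $c\in M$ is a sequence $c=c_0,c_1,\dots,c_s=0$ in $M$ whose *steps* $c_{t-1}-c_t$ belong to $G$. Such chains exist by (1). The following proposition shows that finitely many copies of one winning vector absorb an unlimited amount of other demand.

**Proposition 2.** *Let $c\in M$. For each $G\in\mathsf G$, fix a $G$-chain for $c$ and let $E_G$ be its set of steps. If $u\in\bigcap_G\langle E_G\rangle$, then there is $K$ such that $Kc+ku\in M$ for all integers $k\ge0$.*

*Proof.* Assume $u\neq0$. Call $y$ *absorbable* if $Kc-y\in M$ for some integer $K\ge0$. The same then holds for all larger $K$, and sums of absorbable vectors are absorbable.

Fix $G$. The partial sums $y_t=c-c_t$ of its chain are absorbable. Write $u=v_1+\dots+v_r$ with $v_j=y_{t_j}-y_{t_j-1}$. We define an infinite sequence of moves in $G$, called the *$G$-script*. Its preamble lists, for $j=1,\dots,r$ in turn, the first $t_j-1$ steps of the chain. After the preamble, the cycle $v_1,\dots,v_r$ repeats forever.

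Every partial sum of the preamble is a sum of vectors $y_t$. After the preamble, $k'$ complete cycles and $i<r$ further moves, the sum is
$$k'u+\sum_{j\le i}y_{t_j}+\sum_{j>i}y_{t_j-1}.$$
Hence every prefix of the script sums to $k'u+y$, where $k'$ counts complete cycles and $y$ lies in a finite set $Y_G$ of absorbable vectors.

Choose $K$ so that $Kc-\sum_Gy_G\in M$ for all choices of $y_G\in Y_G$. Given the target $Kc+ku$, the scheduler answers each occurrence of $G$ with the next move of the $G$-script. It stops when the scripts together have completed $k$ cycles, which happens within a bounded number of rounds. The remaining target is $Kc-\sum_Gy_G\in M$. ∎

**Theorem 1.** *For each $n$ there is a positive integer $B_n$ such that, in every setup with at most $n$ users which has a lossless window, the window $B_nd$ is lossless.*

*Proof.* First, we reduce to an exact target. In Proposition 1, write $\mathcal W'=\{w:\underline w'\le w\le\overline w'\}$. Replace each $v\in G$ by all binary vectors $(1,y,z)$ with $y\le v$ and $z\le\mathbf 1-v$. Define the integer vector
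$$x=d\,(1,\ \underline w',\ \mathbf 1-\overline w').$$
Then $kd$ is lossless if and only if $kx\in M$. Indeed, moves summing to $kx$ certify both bounds on each share. Conversely, a winning scheduler can record in $y$ the first $kd\underline w'_i$ activations of user $i$, and in $z$ the first $kd(1-\overline w'_i)$ slots in which that user is inactive.

Only finitely many games arise in this way from at most $n$ users. It therefore suffices to fix a game and find $B$ such that $Bx\in M$ for every integer vector $x$ having a positive multiple in $M$.

Choose chains for such a multiple, and call the tuple $(E_G)_G$ of their step sets its *pattern*. There are finitely many patterns. For each pattern that occurs, fix once and for all a vector $c\in M$ with chains having that pattern.

A multiple of $x$ is a combination of all the members of $E_G$ with positive coefficients. So $x$ lies in the relative interior of $\operatorname{cone}(E_G)$. Within its span, this cone is defined by finitely many inequalities $h\ge0$, where each $h$ has integer coefficients and does not vanish on the span. Thus $h(x)\ge1$. If the positive integer $a$ is at least all the numbers $h(c)$, then
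$$ax-c\in C:=\bigcap_G\operatorname{cone}(E_G).$$

By Gordan's lemma, the integer points of the rational polyhedral cone $C$ have finitely many generators $g_1,\dots,g_r$ under addition. Choose a positive integer $b$ with $bg_j\in\bigcap_G\langle E_G\rangle$ for all $j$. Let $K_j$ be given by Proposition 2 for $u=bg_j$, and put $K=1+\sum_jK_j$. Writing $ax-c=\sum_jk_jg_j$ with integers $k_j\ge0$, we obtain
$$Kab\,x=Kb\,c+\sum_j(Kk_j)\,bg_j\in M.$$
The number $Kab$ depends only on the pattern. Take $B$ to be the product of these numbers. ∎

**Corollary 1.** *For each fixed $n$, the existence of a lossless window is decidable for channels with finitely many states and rational utilities and probabilities.*

*Proof.* Compute $U^*$ by linear programming and $U^*_{B_nd}$ by backward induction, and compare them. ∎

### B. Cases with Explicit Answers

In two basic cases the constant does not grow with $n$.

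**Theorem 2.** *(i) If $N_{max}=1$ and some window is lossless, then $d$ is lossless. (ii) If $N_{max}=2$ and the channel is constant, then $2d$ is lossless.*

*Proof.* (i) Regard the empty set as a user with demand interval $[0,1]$, and use the game of Proposition 1. The adversary may name the same $G$ in every round. It follows that $\sum_i\underline w'_i\le1$, that every user with $\underline w'_i>0$ belongs to every $G$, and that $\sum_{i\in G}\overline w'_i\ge1$ for every $G$.

In a window of length $d$, first activate each user $i$ exactly $d\underline w'_i$ times. In each remaining round, fewer than $d$ slots have been used. So some member $i$ of the named set is below its cap $d\overline w'_i$, and can be activated.

(ii) Add a dummy user $0$, and let the ordered pair $(i,j)$ stand for the virtual user $\{i,j\}\setminus\{0\}$. Consider nonnegative matrices $(y_{ij})_{0\le i,j\le n}$ with total sum $2d$ such that, for each $i\ge1$, we have $y_{ii}=0$ and the $i$th row and column sums both lie in $[d\underline w_i,d\overline w_i]$.

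An optimal long-term distribution on $\mathsf V$, scaled by $2d$ and split symmetrically, gives such a matrix with total utility $2dU^*$. These are network flow constraints with integer bounds, so some integer matrix has at least this utility. Activating $(i,j)$ in $y_{ij}$ slots gives a lossless $2d$-scheduler. ∎

The factor $2$ is needed. If the only channel state is a pair of disjoint triangles and all shares are $1/3$, then $d=3$ and the shortest lossless window is $6$.

In general, one can still compute the set of attainable targets up to its boundary.

**Proposition 3.** *Given a game $\mathsf G$ as in Section IV-A, one can compute a rational polyhedral cone $C\supseteq M$ such that every integer point in the relative interior of $C$ has a positive multiple in $M$.*

*Proof.* We claim that $H=M-M$ is the smallest group satisfying $\bigcap_G(H+G)\subseteq H$. Any group with this property contains $M$ by (1). Conversely, suppose that $x-v_G=a_G-b_G$ for each $G$, with $v_G\in G$ and $a_G,b_G\in M$. Then $x+\sum_Gb_G\in M$ by (1), so $x\in H$.

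To compute $H$, start from $H'=\{0\}$, and adjoin to the group $H'$ any move lying in $\bigcap_G(H'+G)$ until nothing changes. This suffices because each point of that intersection is congruent to a move modulo $H'$.

Let $C=\bigcap_G\operatorname{cone}(G\cap H)$. Steps of chains lie in $H$, so $M\subseteq C$. For $u\in\bigcap_G\langle G\cap H\rangle$, use scripts as in Proposition 2, with cycles of moves in $G\cap H$ and no preambles. The sums of the unfinished cycles form a finite set $Y\subseteq H$. Since $H=M-M$, some $m\in M$ satisfies $m-Y\subseteq M$. Hence $m+ku\in M$ for all $k\geq0$.

Thus $\operatorname{cone}(M)$ is dense in $C$. Being convex, it contains the relative interior of $C$. Each of its rational points has a positive multiple in $M$. ∎

## V. Multi-user Scheduling over a Two-state Channel

In this section, we show that the boundary left open by Proposition 3 cannot be decided.

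**Theorem 3.** *Consider compatibility channels with two equally likely states, with all users having equal shares summing to $2$, and with $U^*=2$.*

*(i) No algorithm decides, given such a setup, whether it has a lossless window.*

*(ii) For every computable function $F$ and all sufficiently large $n$, some such setup with at most $n$ users has a lossless window, but none of length at most $F(n)$.*

Since $d\le n$ in these setups, every valid choice of $B_n$ in Theorem 1 eventually exceeds every computable function.

### A. A Two-color Game for a Counter Machine

A two-counter machine has instructions $1,\dots,L$, where $L$ is the halting instruction. Each $l<L$ is of one of two kinds:

- Increment counter $i$ and go to $l'$.
- Test counter $i$. If it is positive, decrement it and go to $l'$. Otherwise go to $l''$.

We use Minsky's theorem [12, Ch. 14]: for every partial recursive $\psi$, some machine started with counters $(2^m,0)$ halts exactly when $\psi(m)$ is defined, and then has counters $(2^{\psi(m)},0)$. Since $2^m$ can be produced from zero by $O(m)$ instructions, halting from zero counters is undecidable.

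Our machines start at instruction 1 with zero counters. By adding two clearing instructions, we assume that they halt only with zero counters. We also assume that $L$ is reachable from $1$ in the flow graph, since otherwise the machine plainly never halts.

A *position* is an integer vector whose coordinates count tokens on the following *places*. Each place is identified with its unit vector.

- A start place $f$, and counters $\gamma_1,\gamma_2$.
- *Program states:* $a_l$ for $l\le L$; $b_l,g_l$ for $l<L$; and $z_l$ for each test $l$. The *label* of $z_l$ is the index of the tested counter. All other program states have label $0$.
- *Audit states:* a copy $q^*$ of each program state $q$, with the same label, and states $\omega_j$ with label $j$, for $j=0,1,2$.
- *Flags:* $h_l,h'_l$ for $l<L$, and $\tau_0,\tau_1,\tau_2$.
- *Switches:* $\sigma_0,\sigma_1,\sigma_2$.

The number of places is $D\le10L+4$. Each program or audit state $q$ has a set $\Phi(q)$ of permitted flags, where $0$ means no flag. For $l<L$, let
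$$\Phi(a_l)=\{0,h_l\},\qquad\Phi(b_l)=\{h_l,h'_l\},\qquad\Phi(g_l)=\{h'_l,0\}.$$
Let $\Phi(z_l)=\Phi(a_L)=\{0\}$ and $\Phi(q^*)=\Phi(q)$. Let $\Phi(\omega_j)=\{0,\tau_j\}$ for $j=1,2$, and let $\Phi(\omega_0)$ consist of $0$, $\tau_0$ and all $h_l,h'_l$.

In each round the adversary names blue or red. The scheduler then idles, or adds to the position an *operation* of that color. Its goal is the position $0$.

The **blue operations** are:

- (B1) $a_1-f$ and $-a_L$.
- (B2) For each $l<L$ acting on counter $i$, with the plus sign for an increment and the minus sign for a test:
$$h_l\pm\gamma_i,\quad b_l-a_l,\quad h'_l-h_l,\quad g_l-b_l,\quad -h'_l,\quad a_{l'}-g_l.$$
- (B3) For each test $l$: $z_l-a_l$ and $a_{l''}-z_l$.
- (B4) For each $j$: $\omega_j-q^*$ for program states $q$ of label $j$; $\tau_j-\gamma_i$ for $i\ne j$; $-\tau_j$; $-\omega_j$; and $-\omega_j-\sigma_j$.

The **red operations** are:

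- (R1) $-f$.
- (R2) $q^*-q$ for each program state $q$.
- (R3) $\sigma_j-\gamma_i$ for $i\ne j$, and $-\sigma_j$.
- (R4) $-p-\varphi$ for each audit state $p$ and $\varphi\in\Phi(p)$.

Every operation has one or two nonzero entries, each equal to $\pm1$. Informally, blue runs the machine and red starts an audit. An audit with label $j$ lets the scheduler erase every counter except counter $j$.

Call a position $x$ *admissible* if it satisfies the following conditions.

- (A1) $x\ge0$.
- (A2) The flag tokens can be assigned to distinct state tokens so that each token on a state $q$ receives a member of $\Phi(q)$. A token with no flag receives $0$.
- (A3) For each $j$, the number of tokens on $\sigma_j$ is at most the number on audit states of label $j$.

**Proposition 4.** *From an inadmissible position, the adversary can prevent $0$ by naming one color forever.*

*Proof.* Otherwise, $-x$ is both a sum of red operations and a sum of blue operations.

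Red operations increase only the places $q^*$ and $\sigma_j$, and blue operations never increase these places. This gives (A1).

No blue operation increases the number of audit tokens of label $j$ minus the number of tokens on $\sigma_j$. This gives (A3).

Finally, keep only the state and flag coordinates, and identify $q^*$ with $q$. Operations (R1)–(R3) become zero. So $x$ becomes a sum of vectors $p+\varphi$ with $\varphi\in\Phi(p)$, which gives (A2). ∎

The next proposition shows that extra start tokens do not help the scheduler.

**Proposition 5.** *Let $k\ge1$. If the scheduler can force the position from $kf$ to $0$ within $s$ rounds, then the machine halts within $s$ steps.*

*Proof.* We describe a strategy for the adversary. It repeats its color when the scheduler idles. By Proposition 4, we need only consider operations leading to admissible positions.

At $kf$ with $k\ge2$, it names red, and the only such operation is $-f$. At $f$ it names blue, and the only such operation is $a_1-f$.

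Now the position has one token on a program state $q$, a flag $\varphi\in\Phi(q)$, and counter tokens. The adversary names blue, unless $q=z_l$ and the tested counter is positive. By (A1) and (A2), the only blue transitions of $(q,\varphi)$ are
$$(a_l,0)\to(a_l,h_l)\to(b_l,h_l)\to(b_l,h'_l)\to(g_l,h'_l)\to(g_l,0)\to(a_{l'},0),\tag{2}$$
$$(a_l,0)\to(z_l,0)\to(a_{l''},0),\tag{3}$$
and the removal of $a_L$. Sequence (2) changes the counter exactly once, and a decrement requires a positive counter. So the play follows the run of the machine, unless the scheduler enters $z_l$ while the tested counter $i$ is positive.

In that case the adversary names red. By (A1) and (A3), the only possible operation is $z_l^*-z_l$. The position now belongs to the set $T_i$ of admissible positions such that $f$ is empty, $\gamma_i$ is nonempty, and all state tokens are on audit states of label $i$.

No operation of either color leads from $T_i$ to an admissible position outside $T_i$. No operation increases $f$. Creating any other kind of state token would consume a token which is absent. After the operation, (A2) and (A3) therefore permit only the flag $\tau_i$ and the switch $\sigma_i$. But every operation which lowers $\gamma_i$ creates some $h_l$, or $\tau_j$ or $\sigma_j$ with $j\ne i$.

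Since $0\notin T_i$, the scheduler reaches $0$ only by following the run to instruction $L$. This takes at least one round for each step of the machine. ∎

**Proposition 6.** *If the machine halts, the scheduler can force the position from $f$ to $0$ within a bounded number $J$ of rounds.*

*Proof.* If the first color is red, play $-f$. Otherwise play $a_1-f$. While blue is named, follow the run using (2) and (3), and finish with $-a_L$.

Suppose that red is first named when the program state is $q$, with label $j$. Play $q^*-q$. If $j\ge1$, counter $j$ is zero because the simulation was faithful. From now on the position has the form
$$p+\varphi+\epsilon\sigma_j+n_1\gamma_1+n_2\gamma_2,\qquad p\in\{q^*,\omega_j\},\quad\varphi\in\Phi(p),\quad\epsilon\in\{0,1\}.$$
The scheduler uses the first applicable rule for the named color.

- *Red.* If $\epsilon=1$, play $-\sigma_j$. If some $n_i>0$, play $\sigma_j-\gamma_i$. Otherwise play $-p-\varphi$, reaching $0$.
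- *Blue.* If $p=q^*$, play $\omega_j-q^*$. If $\varphi\ne0$, play the appropriate one of $h'_l-h_l$, $-h'_l$ and $-\tau_j$. If some $n_i>0$, play $\tau_j-\gamma_i$. Otherwise play $-\omega_j-\epsilon\sigma_j$, reaching $0$.

These rules preserve the stated form, because $\Phi(q)\subseteq\Phi(\omega_j)$. Give weight $2$ to tokens on counters and on the flags $h_l$. Give weight $1$ to other flags, switches and starred states, and weight $0$ to $\omega_j$. Each operation before the last lowers the total weight by one, so the play ends in a bounded number of rounds. ∎

### B. From the Game to a Scheduling Setup

*Proof of Theorem 3.* Introduce one user $f$, two users $p^+,p^-$ for every other place $p$, and two blank users $o_1,o_2$. Write $f^-=f$.

An operation selects $p^+$ if its $p$th entry is $1$, and $p^-$ if that entry is $-1$. If it selects two users, they form an edge of its color. If it selects one user, join that user to both blanks by edges of its color. Both graphs also contain the *idle edges* $\{p^+,p^-\}$ and $\{o_1,o_2\}$. Their sum is $\iota=\mathbf 1-e_f$.

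A vector $y$ of remaining demands determines a position with $y_f$ tokens on $f$ and $y_{p^-}-y_{p^+}$ tokens on each other place $p$. Activating an edge performs the corresponding operation, or idles. Let $M$ be the winning set of these two graphs, and put
$$u=2e_f+2\iota,\qquad\bar u=u+2\iota.$$

*Step 1: $u$ is a sum of edges of each color, whether or not the machine halts.* For red, use $\{f,o_1\}$, $\{f,o_2\}$ and idle edges.

For blue, take a simple path from $f$ to $a_L$ whose arcs $q\to q'$ are operations $q'-q$ from (B1)–(B3). Such a path exists by the assumption on the flow graph. Use each of its edges twice. Use $\{a_L^-,o_1\}$, $\{a_L^-,o_2\}$ and $\{o_1,o_2\}$ once each. Finally, use twice the idle edge of each place off the path.

Adding idle edges shows that $\bar u$ is also a sum of edges of each color.

*Step 2: if $k\bar u\in M$ with $k\geq 1$, the machine halts.* The demand $k\bar u$ gives the position $2kf$. By Proposition 5, the running time is at most the number of rounds.

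*Step 3: if the machine halts, then $k\bar u\in M$ for all large $k$.* Let $m=2J+1$ and $c=2e_f+m\iota$. For the target $c$, run the strategy of Proposition 6 twice, once for each start token. For operations with one nonzero entry, use $o_1$ and $o_2$ alternately.

In each run, the entries of all the operations sum to $-1$. So each run has an odd number of one-entry operations, and the two blanks are used equally often overall. The remaining demand is therefore a sum of idle edges in which each appears at least once. The scheduler finishes with these edges, and so $c\in M$.

The all-red and all-blue plays of this strategy are chains for $c$, and both contain every idle edge. The red chain contains $\{f,o_1\}$ and $\{f,o_2\}$. The blue chain contains a walk from $f$ to $a_L$, and hence a simple path. It also contains both edges $\{a_L^-,o_1\}$ and $\{a_L^-,o_2\}$, because each run ends with $-a_L$ and has an odd number of one-entry operations.

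The decompositions in Step 1 can thus be made from the steps of these chains. By Proposition 2, there is $K$ with $Kc+ku\in M$ for all $k\ge0$. Since $\iota\in M$, for all large $k$ we have
$$(K+k)\bar u=Kc+ku+(2k+4K-Km)\,\iota\in M.$$

*Step 4: equal shares.* Replace each user other than $f$ by two twins, and each edge by all edges between the corresponding copies. There are now $n'=4D+1\le40L+17$ users. Give each the share $2/n'$, and make the two graphs equally likely.

Since $n'$ is odd, only windows $kn'$ can be feasible, and in such a window each user needs $2k$ slots. Merging twins turns this demand into $k\bar u$. Conversely, alternating between twins turns a schedule for $k\bar u$ into one for the new demand.

By Step 1, the share vector lies in the convex hull of the edges of each graph, so $U^*=2$. By Steps 2 and 3, a lossless window exists if and only if the machine halts. This proves (i).

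For (ii), we may assume that $F$ is nondecreasing. Apply Minsky's theorem to $\psi(r)=F((r+1)^2)$, and supply the input $2^r$ by $O(r)$ instructions, where $r=\lfloor\sqrt n\rfloor$. The resulting machine halts after at least $2^{\psi(r)}>F(n)$ steps. Its setup has $O(\sqrt n)$ users, which is at most $n$ for large $n$. By Step 2, every lossless window is at least as long as the run. ∎

The theorem also applies to feasibility, for which [1] gives an explicit criterion when the set of virtual users is fixed.

**Corollary 2.** *Suppose that in each slot only the edges of one of two graphs may be activated, the graph being chosen by an independent fair coin. It is undecidable whether equal shares can be guaranteed in some finite window, even when they can be guaranteed in the long term.*

*Proof.* For the graphs of Theorem 3, the feasible windows of this model are exactly the lossless windows of the compatibility channel. Long-term feasibility follows from Step 1. ∎

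**Remark 2.** Theorem 3 concerns exact attainment, and gives no obstruction to approximation. In these setups $U_s^*$ is computable and converges to $U^*$ along the feasible windows. So a window with loss below any given $\epsilon>0$ can be found by search.

## VI. Conclusion

We have studied when a finite fairness window attains the long-term optimal utility over an i.i.d. channel. If any window does, then one of length $B_nd$ does, for a constant $B_n$ depending only on the number of users. The constant can be taken to be $1$ for single-user scheduling and $2$ for pairs over a constant channel. For pairs over a two-state channel it has no computable bound, and the existence of a lossless window is undecidable. It remains open whether this undecidability persists when both compatibility graphs respect a single partition into uplink and downlink users, as in full-duplex systems.
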